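# A short proof that parameterized quantum circuits are universal generators of multivariate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit becomes a generative model for continuous data when it is fed classical noise and read out through expectation values. Barthe, Grossi, Vallecorsa, Tura and Dunjko showed that such models approximate every distribution on a cube. Their argument combines measure transport with a universal approximation theorem for one qubit. We give a direct proof, for the same circuits, observables and input distribution, that uses neither. The target is rounded to a step function of one variable, and the gate angles are read off from a cosine series. The only circuit estimate required is a Taylor bound for five gates. The version with logarithmically many qubits follows immediately, and the necessary trade-off between qubit number and observable norm follows from expanding one matrix exponential.

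## I. Introduction

Parameterized quantum circuits serve both as function approximators and as generators of data. Born machines return measured bit strings, so their output is discrete [LW18]. To obtain continuous data, one can upload a random vector into the circuit and return a list of expectation values [RAG21]. Barthe et al. [BGV+24] named these models *expectation value samplers*. Their main theorem says that $M$ qubits and observables of norm one suffice to approximate any distribution on $[-1,1]^M$.

Their proof first builds a triangular transport map and argues that it is piecewise continuous. It then passes to continuous maps through Baire classes, applies the one-qubit approximation theorem of [PLG+21], and concludes with a universality criterion for normalizing flows. The theorem of [PLG+21] is itself an existence result, modelled on Cybenko's functional-analytic argument for neural networks.

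Other work suggests ways to shorten this chain. Classical generators need only one-dimensional noise [BT18, PMB20, YLW21], so the transport map can be avoided. Tran et al. [TCEO26] use a step function of one latent coordinate to generate ensembles of quantum states, but their gate angles are computed by a neural network. To keep the approximation inside the circuit, one could combine such a step function with the univariate theorem of Yu et al. [YYLW22]. This is the shortest route we know from existing universality theorems. It rests on quantum signal processing: a polynomial is completed to a unitary matrix, which is then factored into layers by induction. The multivariate results of [PYBD24] rely on both quantum signal processing and [PLG+21].

In this work we approximate the *rotation angle* of each qubit instead of its amplitudes. Angles about a common axis add, and they obey no normalization constraint, so a Fourier series can be implemented term by term. The pulse sequence for one term is not new: it is the Fourier synthesis method of Pryor and Khaneja from magnetic resonance [PK07]. Our contribution is to show that this one device replaces all the approximation machinery above.

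Section II fixes the model. Section III states the two universality theorems and describes the circuits, and Section IV treats the necessary conditions. Complete proofs are in the appendices. The proof of the main theorem is entirely contained in Appendix A.

## II. Setting and Definitions

This section specifies the samplers, the distance between distributions, and the gates that are allowed.

### A. Expectation value samplers

**Definition 1** (Sampler). An $n$-qubit sampler consists of a circuit $U(x)$, observables $O_1,\dots,O_M$, and a random input $X$. Its output is the random vector $g(X)$, where
$$g_m(x)=\langle 0|U(x)^\dagger O_m U(x)|0\rangle .$$

**Definition 2** (Wasserstein distance). For distributions $\mu,\nu$ on $\mathbb R^M$, the distance $W_1(\mu,\nu)$ is the infimum of $\mathbb E|Y-Z|$ over all couplings of $Y\sim\mu$ and $Z\sim\nu$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Convergence in $W_1$ implies convergence in distribution, which is the notion of universality in [BGV+24].

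### B. Reuploading circuits

Let $R_j(t)=e^{-it\sigma_j/2}$, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices.

**Definition 3** (Reuploading circuit). A reuploading circuit with $L$ layers is a one-qubit circuit
$$V(x)=\prod_{l=1}^{L}R_y(\alpha_l)\,R_z(w_l\cdot x+\beta_l),\qquad \alpha_l,\beta_l\in\mathbb R,\quad w_l\in\mathbb R^M. \tag{1}$$

Since parameters may vanish, any finite product of constant $y$-rotations and $z$-rotations by affine functions of $x$ has this form.

**Note**: This is exactly the architecture of [BGV+24, Appendix B]. The restriction to affine angles matters, because it prevents classical preprocessing from doing the approximation.

## III. Reuploading Circuits as Universal Generators

### A. Universality with one qubit per coordinate

Our building block consists of two equal rotations whose axes are tilted away from $y$ by opposite angles:
$$G(a,s)=R_z(s)\,R_y(a/2)\,R_z(-2s)\,R_y(a/2)\,R_z(s). \tag{2}$$
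To first order in $a$, the $x$-components of the two rotations cancel and their $y$-components add, as in [PK07].

**Lemma 1.** For all real $a$ and $s$,
$$\|G(a,s)-R_y(a\cos s)\|\le a^2/4 .$$

For large $N$, the circuit $G(a/N,\pi kt)^N$ therefore rotates the qubit about $y$ by nearly $a\cos(\pi kt)$. Concatenating such circuits produces any finite cosine series $h(t)$ as a rotation angle, and $\sigma_z$ then has expectation value close to $\cos h(t)$. We choose $h$ close to the arccosine of a step function that generates the target. Appendix A carries this out and proves the main theorem, which is [BGV+24, Theorem 3].

**Theorem 1.** Let $\mu$ be any probability distribution on $[-1,1]^M$, let $\epsilon>0$, and let $X$ be uniform on $[0,1]^M$. There are reuploading circuits $V_1,\dots,V_M$ such that the $M$-qubit sampler
$$U=V_1\otimes\dots\otimes V_M,\qquad O_m=\sigma_z\text{ on qubit }m,$$
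has an output distribution $\nu$ with $W_1(\nu,\mu)<\epsilon$. Moreover, $\nu$ has a probability density.

**Note**: The target need not have a density. The output is required to have one in the statement of [BGV+24], and the last step of our proof serves only to secure this.

### B. Universality with logarithmically many qubits

The circuits $V_m$ do not interact. They can therefore share a single qubit, with an index register in superposition selecting which one acts. This gives [BGV+24, Theorem 4] with no further approximation and no general state-preparation architecture. The proof is in Appendix B.

**Theorem 2.** The output $g(X)$ of the sampler in Theorem 1 is also the output of a sampler with $1+\lceil\log_2M\rceil$ qubits and observables of norm $M$. The observables do not depend on $\mu$ or $\epsilon$. The circuit consists of input-independent gates and gates $R_z(w\cdot x+\beta)$ on one qubit.

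**Note**: A variant, also given in Appendix B, lowers the norm to $\sqrt M$ using $1+\lceil\log_2(M+1)\rceil$ qubits.

## IV. Resources Required for Universality

A universal family must come close to every vertex of the cube. In [BGV+24], this observation is turned into a random access code, which is amplified with a Chernoff bound and then subjected to a Holevo-type bound (see [Nay99]). In Appendix C we instead average a matrix exponential over the vertices. This is a standard technique in matrix concentration [AW02, Tro12], and entropy-free bounds for random access codes appear in [BRW08].

**Theorem 3.** Fix $0<\epsilon<1$ and $n$-qubit observables $O_1,\dots,O_M$. Suppose that every probability density on $[-1,1]^M$ is within $W_1$-distance $\epsilon$ of the output distribution of some sampler with these observables. Then:

1. $\lambda_{\min}(O_m)\le-1+\epsilon$ and $\lambda_{\max}(O_m)\ge1-\epsilon$ for every $m$.
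2. The number of qubits satisfies
$$n\ \ge\ \frac{(1-\epsilon)^2}{2\ln2}\sum_{m=1}^M\frac1{\|O_m\|^2}\ \ge\ \frac{M(1-\epsilon)^2}{2\ln 2\,\max_m\|O_m\|^2}.$$

**Note**: This is [BGV+24, Theorem 6] with an explicit constant. The bound there is written with an individual norm $\|O_m\|$, which must be read as the largest one when the norms differ. Indeed, giving the first coordinate its own qubit and compressing the others as in Theorem 2 yields $\|O_1\|=1$ with $n=O(\log M)$. We do not treat the refinement for asymmetric spectra in Appendix F of that paper.

## V. Summary and Discussion

Universality of expectation value samplers follows from Lemma 1 and the $L^2$ convergence of cosine series. Apart from an arbitrarily small perturbation that ensures a density, the circuit is given by the explicit formula (4) below.

The approximation result that we avoided can also be recovered from Lemma 1. For continuous $f:[0,1]^M\to[-1,1]$, the Stone–Weierstrass theorem approximates $\arccos f$ uniformly by a finite sum $\sum_j a_j\cos(w_j\cdot x+\beta_j)$. The circuit $\prod_jG(a_j/N,\,w_j\cdot x+\beta_j)^N$ then has $\langle\sigma_z\rangle$ uniformly close to $f$ for large $N$. This is the consequence of [PLG+21] on which the original proof of Theorem 1 rests.

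As in the original theorems, expectation values are taken to be exact and the depth is unrestricted. We make no claim that these circuits are efficient or easy to train.

## Appendix A: Proof of the main theorem

*Proof of Lemma 1:* Put
$$H_\pm=\tfrac14R_z(\pm s)\,\sigma_y\,R_z(\mp s)=\tfrac14(\sigma_y\cos s\mp\sigma_x\sin s).$$
Then
$$G(a,s)=e^{-iaH_+}e^{-iaH_-},\qquad R_y(a\cos s)=e^{-ia(H_++H_-)}.$$
As functions of $a$, these have the same value and first derivative at $0$. Both have second derivative of norm at most $(\|H_+\|+\|H_-\|)^2=\frac14$. By Taylor's formula they differ by at most $\frac{a^2}{2}\left(\frac14+\frac14\right)$. ∎

*Proof of Theorem 1:*

**Step 1: rounding the target.** Partition $[-1,1]^M$ into finitely many boxes $B_j$ of diameter at most $\epsilon/2$, and pick $y_j\in B_j$. Cut $[0,1]$ into intervals of lengths $\mu(B_j)$, and let $F$ equal $y_j$ on the $j$-th interval. The law of $F(X_1)$ is obtained from $\mu$ by moving the mass of each $B_j$ to $y_j$, so it is within $W_1$-distance $\epsilon/2$ of $\mu$. It therefore suffices to find circuits whose output $g(X)$ has a density and satisfies
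$$\mathbb E\,|g(X)-F(X_1)|<\epsilon/2. \tag{3}$$

**Step 2: the circuit.** Let $\varphi_m=\arccos F_m:[0,1]\to[0,\pi]$, and let
$$h_m(t)=\sum_{k=0}^{K}a_{mk}\cos(\pi kt)$$
be the $K$-th partial sum of its Fourier cosine series. Then $h_m\to\varphi_m$ in $L^2[0,1]$ as $K\to\infty$, and Bessel's inequality gives $\sum_ka_{mk}^2\le2\|\varphi_m\|_{L^2}^2\le2\pi^2$. For a positive integer $N$, define the reuploading circuit
$$V_m(x)=\prod_{k=0}^{K}G\!\left(\frac{a_{mk}}N,\ \pi kx_1\right)^{N}. \tag{4}$$

Replace each factor by the $y$-rotation from Lemma 1. The angles add up to $h_m(x_1)$, and errors in a product of unitaries at most add. Hence
$$\|V_m(x)-R_y(h_m(x_1))\|\le\sum_{k=0}^K N\,\frac{a_{mk}^2}{4N^2}\le\frac{\pi^2}{2N}.$$
The replacement changes the expectation value of $\sigma_z$ by at most twice this amount, and in the state $R_y(h)|0\rangle$ that value is $\cos h$. Since $F_m=\cos\varphi_m$ and the cosine is 1-Lipschitz,
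$$|g_m(x)-F_m(x_1)|\le\frac{\pi^2}{N}+|h_m(x_1)-\varphi_m(x_1)|.$$
Summing over $m$ and integrating gives (3) for large $K$ and $N$.

**Step 3: the output density.** Write all the $V_m$ in the form (1) with a common number $L\ge2$ of layers. Let $\theta$ range over all choices of their parameters, let $g_\theta$ be the corresponding output map, and set
$$J(\theta,x)=\det D_x\,g_\theta(x).$$
This function is real-analytic in $(\theta,x)$. It is not identically zero, because the circuits $R_y(\pi/2)R_z(x_m)R_y(-\pi/2)=R_x(x_m)$ have output $(\cos x_1,\dots,\cos x_M)$.

A nonzero real-analytic function on Euclidean space vanishes only on a Lebesgue null set [Mit20]. By Fubini's theorem, almost every $\theta$ thus has $J(\theta,x)\ne0$ for almost every $x$. For such $\theta$, the inverse function theorem covers almost all of $[0,1]^M$ by countably many open sets on which $g_\theta$ is a diffeomorphism. Preimages of null sets are then null, so $g_\theta(X)$ has a density.

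Finally, the left side of (3) is continuous in $\theta$. By Step 2, inequality (3) holds on a nonempty open set of parameters, and this set contains a $\theta$ for which $g_\theta(X)$ has a density. ∎

## Appendix B: From $M$ qubits to logarithmically many

*Proof of Theorem 2:* Take one work qubit and an index register of $\lceil\log_2M\rceil$ qubits. Label $M$ of the register's basis states $|1\rangle,\dots,|M\rangle$, and prepare their uniform superposition with a fixed gate. For each $m$, apply $V_m(x)$ to the work qubit, controlled on the index being $m$. The resulting state is
$$\frac1{\sqrt M}\sum_{m=1}^M|m\rangle\otimes V_m(x)|0\rangle .$$
The observable $O_m=M\,|m\rangle\langle m|\otimes\sigma_z$ has norm $M$, and its expectation value is exactly $g_m(x)$.

It remains to express the controlled rotations in the allowed gates. Let $C_m$ be the fixed gate that applies $\sigma_x$ to the work qubit when the index is $m$. For $j\in\{y,z\}$ we have $\sigma_xR_j(-t/2)\sigma_x=R_j(t/2)$. Therefore
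$$R_j(t/2)\,C_m\,R_j(-t/2)\,C_m$$
acts as $R_j(t)$ when the index is $m$, and as the identity otherwise. ∎

**Note**: The variant with norm $\sqrt M$ is a Hadamard test. Add an index state $|0\rangle$, and use the controlled circuits $V_m^\dagger\sigma_zV_m$ to prepare
$$\frac1{\sqrt2}\,|0\rangle\otimes|0\rangle+\frac1{\sqrt{2M}}\sum_{m=1}^M|m\rangle\otimes V_m(x)^\dagger\sigma_zV_m(x)|0\rangle .$$
The observable $\sqrt M\,\big(|0\rangle\langle m|+|m\rangle\langle0|\big)\otimes I$ has norm $\sqrt M$ and expectation value $g_m(x)$.

## Appendix C: Proof of the necessary conditions

*Proof of Theorem 3:* The mean output of a sampler is $(\operatorname{Tr}\rho O_m)_m$, where $\rho$ is its state averaged over the input. The means of two distributions differ by at most their $W_1$-distance.

Fix a vertex $c\in\{-1,1\}^M$, and apply the hypothesis to densities supported ever closer to $c$. By compactness of the set of density matrices, there is a state $\rho_c$ with $|\operatorname{Tr}(\rho_cO_m)-c_m|\le\epsilon$ for all $m$. In particular,
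$$c_m\operatorname{Tr}(\rho_cO_m)\ge1-\epsilon. \tag{5}$$
Taking both signs of $c_m$ proves the first claim.

For the second claim, set
$$A_m=\frac{(1-\epsilon)\,O_m}{\|O_m\|^2},\qquad S=\sum_m\|A_m\|^2=(1-\epsilon)^2\sum_m\frac1{\|O_m\|^2}.$$
By (5), the Hermitian matrix $\sum_mc_mA_m$ has an eigenvalue at least $S$. Hence $e^S\le\operatorname{Tr}\exp\big(\sum_mc_mA_m\big)$ for every $c$.

Average over uniformly random $c$ and expand the exponential in its power series. Every moment $\mathbb E[c_{m_1}\cdots c_{m_r}]$ is $0$ or $1$, and
$$|\operatorname{Tr}(A_{m_1}\cdots A_{m_r})|\le2^n\|A_{m_1}\|\cdots\|A_{m_r}\|.$$
Comparing the series term by term, and then using $\cosh u\le e^{u^2/2}$, we obtain
$$e^S\le2^n\,\mathbb E\exp\Big(\sum_mc_m\|A_m\|\Big)=2^n\prod_m\cosh\|A_m\|\le2^ne^{S/2}.$$
Thus $n\ge S/(2\ln2)$. ∎
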